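# SPLITTING BLOCK DIAGONALLY-DOMINANT MATRICES INTO SCALAR ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that every Hermitian block diagonally-dominant matrix with $d$-by-$d$ blocks can be preconditioned by $d$ uncoupled scalar matrices on its own graph. The scalar matrices are Hermitian and diagonally dominant, and they act in a complex orthonormal basis that is chosen separately at each vertex. The condition number is $O(d^4)$, whatever the graph and the weights.

The scalar matrices can also be made real, with nonpositive offdiagonals. The condition number is then $O(d^4\log^2 n)$, where $n$ is the number of vertices, and the factor $\log^2 n$ is necessary for every fixed $d$. Complex bases are essential: real ones can force a condition number of $\Omega(\log^2 n)$ even for real 2-by-2 blocks.

The upper bounds are existence results. The bases come from minimizers of explicit functions, and we do not give an efficient algorithm for finding them.

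## 1. Introduction

This paper asks whether the unknowns at the vertices of a block diagonally-dominant matrix can be uncoupled. Combinatorial preconditioners work with one unknown per vertex. Vaidya's spanning-tree preconditioners require nonpositive offdiagonals. The maximum-weight-basis preconditioners analyzed by Boman, Chen, Hendrickson, and Toledo [4] allow both signs. In either case the analysis writes the matrix in terms of edge vectors with two nonzeros.

Boman et al. contrast their method with Gremban's transformation [7], which removes positive offdiagonals by doubling the matrix. Our question comes from reading that transformation backwards. The doubled matrix has a 2-by-2 block for each nonzero of the original, and each block is a multiple of a permutation matrix. In the basis $(1,\pm1)/\sqrt2$ all the blocks are diagonal. The doubled matrix therefore splits into two scalar matrices on the original graph. One is the original matrix, and the other is the same matrix with all its offdiagonals made nonpositive.

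This works because the blocks commute. With three unknowns per vertex and permutation blocks, or two unknowns and orthogonal blocks, the products of the blocks around two cycles need not commute. In that case no choice of local bases splits the matrix. A preconditioner, however, does not have to be exact. Does the splitting survive up to a condition number that is independent of the graph?

We prove that it does, provided that the local bases may be complex. Every Hermitian block diagonally-dominant matrix with $d$-by-$d$ blocks splits into $d$ Hermitian diagonally-dominant matrices on its own graph, with condition number $O(d^4)$ (Theorem 5.1). This class includes the Laplacians of all $d$-sheeted covering graphs and all connection Laplacians [2]. For a further factor of $O(\log^2 n)$, each of the $d$ matrices becomes the ordinary weighted Laplacian of the graph plus a nonnegative diagonal (Theorem 6.2), and the preconditioners of [4] apply to it unchanged. For fixed $d$ this second bound is optimal up to a constant (Theorem 7.1).

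The closest earlier work is that of Kyng, Lee, Peng, Sachdeva, and Spielman [12], who gave nearly-linear-time solvers for block diagonally-dominant systems. They pointed out that a path no longer supports an edge in this setting, and they used block elimination instead. Fanuel and Bardenet [6] precondition the scalar complex case with random spanning forests. Preconditioning by separating the components is an old idea in elasticity [1], where the coordinate axes are fixed and the bound depends on the domain through Korn's inequality. We know of no earlier bound for uncoupling the components that holds for all graphs and all weights. Our results are structural, and they do not improve the running times in [12].

The proof borrows three ideas. Taking local bases from an auxiliary matrix at each point is 't Hooft's abelian projection in gauge theory [9]. Summing the second variation of an energy over a basis of directions is a standard device for harmonic maps [16], and McRae and Boumal [14] use it on graphs. Charging extra energy for changes in amplitude comes from Ericksen's model of liquid crystals [5], which Hardt and Lin studied through maps into cones [8]. Our amplitude is a sum of Ky Fan norms. Its second derivatives blow up where the singular vectors become unstable, and they do so fast enough to pay for the instability.

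Section 2 fixes the notation. Section 3 proves two inequalities about singular values. Section 4 uses them to choose the bases and to show that the matrix supports a certain diagonal correction, and Section 5 deduces the main theorem. Section 6 makes the scalar matrices real. Section 7 proves the lower bounds on a periodic mesh, and Section 8 lists the questions that remain.

## 2. Background

This section defines the matrices that we study and collects the standard facts that we need. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The relation $B\preceq M$ means that $M-B$ is positive semidefinite. If $B\succeq0$ and $aB\preceq M\preceq bB$ with $0<a\le b$, then $B$ and $M$ have the same null space and the pencil $(B,M)$ has condition number at most $b/a$.

**Definition 2.1.** Let $A=(A_{ij})$ be a Hermitian matrix made of $n^2$ blocks, each $d$-by-$d$. It is *block diagonally dominant* if
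$$A_{ii}\succeq\Big(\sum_{j\ne i}\|A_{ij}\|\Big)I\qquad\text{for all } i .$$
Its *graph* $G_A$ has vertices $1,\dots,n$ and an edge of weight $\|A_{ij}\|$ for each pair $i\neq j$ with $A_{ij}\ne0$. We denote the ordinary $n$-by-$n$ Laplacian of $G_A$ by $L$.

For $d=1$ this is diagonal dominance with a nonnegative diagonal.

**Definition 2.2.** A *frame* is a block diagonal matrix $Q$ whose $n$ blocks $Q_i$ are complex unitary $d$-by-$d$ matrices. A matrix $M$ is *split* if every block $M_{ij}$ is diagonal. Its $a$th *component* is the $n$-by-$n$ matrix with entries $(M_{ij})_{aa}$.

A system with a split matrix consists of $d$ independent systems of order $n$. The next lemma is a variant of a decomposition in [12].

**Lemma 2.3.** *If $A$ is block diagonally dominant, then*
$$x^*Ax=\sum_{e=(i,j)}w_e\|x_i-R_ex_j\|^2 ,\tag{2.1}$$
*where $w_e>0$, the $R_e$ are unitary, and the list of edges may contain loops and parallel edges. The edges between distinct vertices $i$ and $j$ have total weight $\|A_{ij}\|$.*

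*Proof.* For $i<j$ with $A_{ij}\neq0$, take a singular-value decomposition $-A_{ij}/\|A_{ij}\|=U\operatorname{diag}(\cos\theta_a)V^*$. This matrix is the average of the unitary matrices $U\operatorname{diag}(e^{\pm\mathrm i\theta_a})V^*$. Use them on two edges of weight $\|A_{ij}\|/2$. The rest of $A$ is block diagonal, with blocks $D_i\succeq0$. A nonzero $D_i$ equals $w(2I-R-R^*)$ for $w=\|D_i\|$ and a unitary $R$ with the same eigenvectors as $D_i$. This gives a loop. □

Each edge $e=(i,j)$, including a loop, gives two *arcs*. One is $e$ itself. The other is $\bar e=(j,i)$, with the same weight and with $R_{\bar e}=R_e^*$. The symbol $\sum_e$ denotes a sum over edges, and $\sum_{e:i\to j}$ denotes a sum over all arcs that leave a given vertex $i$. Thus
$$(AX)_i=\sum_{e:i\to j}w_e(X_i-R_eX_j),\qquad (L\psi)_i=\sum_{e:i\to j}w_e(\psi_i-\psi_j).\tag{2.2}$$

We use three standard facts.

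1. Let $\Psi$ be a norm with one-sided directional derivative $\Psi'(X;Z)$. Then $N$ is a subgradient at $X$ if and only if $\langle N,Z\rangle\le\Psi'(X;Z)$ for all $Z$. Equivalently, $\langle N,X\rangle=\Psi(X)$ and $\langle N,Y\rangle\le\Psi(Y)$ for all $Y$ [15].
2. The sum of the $t$ largest singular values of $Y$ is the maximum of $\langle\sum_{a\le t}u_av_a^*,Y\rangle$ over orthonormal systems $(u_a)$ and $(v_a)$. It is a unitarily invariant norm, called the Ky Fan $t$-norm [10].
3. The eigenvalues of a smooth Hermitian family $S(\tau)$ are smooth where they are simple. With entries taken in an orthonormal eigenbasis, they satisfy [11]
$$\lambda_a'=S'_{aa},\qquad \lambda_a''=S''_{aa}+2\sum_{b\ne a}\frac{|S'_{ab}|^2}{\lambda_a-\lambda_b}.$$

## 3. Two Inequalities for Singular Values

This section does not involve the graph. We define a norm and a quadratic form $\omega$. We then show that $\omega$ bounds the second derivatives of the norm from below and the motion of the singular vectors from above.

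Fix $k=17d$. Let $X=\sum_{a=1}^d s_au_av_a^*$ be a singular-value decomposition of a complex $d$-by-$k$ matrix, with $s_1\ge\dots\ge s_d\ge s_{d+1}:=0$. Put
$$\Pi_t=\sum_{a\le t}u_au_a^*,\qquad N_t=\sum_{a\le t}u_av_a^*,\qquad N=\sum_{t=1}^dN_t,\qquad \Psi(X)=\sum_{t=1}^d(s_1+\dots+s_t).$$
Then $\Psi$ is a unitarily invariant norm and $N$ is a subgradient at $X$. We have $\|N\|=d$ and $\|N\|_F^2=\nu$, where $\nu=1^2+\dots+d^2\le d^3$.

We call $X$ *regular* if $s_1>\dots>s_d>0$. Near a regular matrix $\Psi$ is smooth, with gradient $N$. Any other matrix has more than one subgradient. Indeed, we can change $N$ by exchanging two singular pairs with equal singular values, or by negating $v_d$ if $s_d=0$.

**Definition 3.1.** For a regular $X$ and $x\in\mathbb C^d$, let $p_a=|u_a^*x|^2$ and
$$\gamma_t(x)=\sum_{a\le t}\frac{p_a}{s_a-s_{t+1}}+\sum_{t<a\le d}\frac{p_a}{s_t-s_a},\qquad \rho(x)=\gamma_d(x)=\sum_{a}\frac{p_a}{s_a},$$
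$$\omega_X(x)=\sum_{t=1}^d\big(\gamma_t(x)+32\rho(x)\big).$$

The form $\omega_X$ is positive definite, and it is diagonal in the basis $u_1,\dots,u_d$.

**Lemma 3.2.** *Let $X$ be regular, and let $g$ run over an orthonormal basis of $\mathbb C^k$ viewed as a real space of dimension $2k$. Then*
$$\sum_g\frac{d^2}{d\tau^2}\Big|_{\tau=0}\Psi(X+\tau xg^*)\ \ge\ \omega_X(x).$$

*Proof.* The left side is the trace of a real quadratic form in $g$, so it does not depend on the basis. Extend the $v_a$ to a complex orthonormal basis of $\mathbb C^k$, and use the vectors $v_b$ and $\mathrm iv_b$.

Let $S(\tau)=(X+\tau xg^*)(X+\tau xg^*)^*$, with eigenvalues $\lambda_a=s_a^2$. Writing $\xi_a=u_a^*x$ and $g_a=v_a^*g$, we have at $\tau=0$
$$S'_{ab}=s_b\xi_a\bar g_b+s_ag_a\bar\xi_b,\qquad S''_{aa}=2p_a .$$
Therefore
$$\sum_g(\lambda_a')^2=4s_a^2p_a,\qquad \sum_g\lambda_a''=4kp_a+4\sum_{b\ne a}\frac{p_as_b^2+p_bs_a^2}{s_a^2-s_b^2},$$
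where $a,b\le d$. Since $s_a''=\lambda_a''/(2s_a)-(\lambda_a')^2/(4s_a^3)$, we get
$$\sum_gs_a''=(2k-2d+1)\frac{p_a}{s_a}+\sum_{b\ne a}(p_a+p_b)\Big(\frac1{s_a-s_b}+\frac1{s_a+s_b}\Big).$$

Sum this over $a\le t$. The terms with denominator $s_a-s_b$ and $a,b\le t$ cancel in pairs, and all other terms are nonnegative. For $t<d$ the sum is at least
$$\sum_{a\le t<b}\frac{p_a+p_b}{s_a-s_b}\ge\gamma_t(x).$$
For $t=d$ it is at least $(32d+1)\rho(x)=\gamma_d(x)+32d\rho(x)$. Adding over $t$ proves the lemma. □

The second inequality compares two matrices that need not be close to each other. Its starting point, identity (3.1) below, also underlies the curvature lemma of Vu and Lei [17]. It will be important that the constant $5/4$ is less than $2$.

**Lemma 3.3.** *Let $X$ and $X'$ be regular, let primes mark the objects that belong to $X'$, and let $B=\Psi(X)-\langle N',X\rangle$. Then for every $x\in\mathbb C^d$, each of the sums*
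$$\sum_{t=1}^d\|(\Pi_t-\Pi_t')x\|\qquad\text{and}\qquad\sum_{t=1}^d\|(N_t-N_t')^*x\|$$
*is at most $\sqrt{\tfrac54B\,\omega_X(x)}$.*

*Proof.* Fix $t$ and let $B_t=\langle N_t-N_t',X\rangle\ge0$, so that $B=\sum_tB_t$. The Hermitian matrix
$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$$
has eigenvectors $z_a^\pm=(u_a,\pm v_a)/\sqrt2$ with eigenvalues $\pm s_a$. Its other eigenvalues are zero. Let $P$ be the orthogonal projection on the span of $z_1^+,\dots,z_t^+$, let $P'$ be the corresponding projection for $X'$, and let $\Delta=P-P'$. Then
$$\operatorname{tr}\Delta=0,\qquad \operatorname{tr}H\Delta=B_t,\qquad 2\Delta\begin{pmatrix}x\\0\end{pmatrix}=\begin{pmatrix}(\Pi_t-\Pi_t')x\\(N_t-N_t')^*x\end{pmatrix}.$$

Expanding the square shows that $\Delta^2=P\Delta P-(I-P)\Delta(I-P)$. In particular, $\Delta^2$ commutes with $P$. If $s_{t+1}\le\lambda\le s_t$, then $|H-\lambda I|=(H-\lambda I)(2P-I)$, and so $\operatorname{tr}(|H-\lambda I|\Delta^2)=\operatorname{tr}((H-\lambda I)\Delta)=B_t$. In an orthonormal eigenbasis of $H$ that includes the $z_a^\pm$, with $Hz=\lambda_zz$, this reads
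$$\sum_z|\lambda_z-\lambda|\,\|\Delta z\|^2=B_t\qquad(s_{t+1}\le\lambda\le s_t).\tag{3.1}$$

Write $(x,0)=y^++y^-$, where $y^\pm=\sum_a(u_a^*x)z_a^\pm/\sqrt2$. Let $E$ be the projection on the eigenvectors with $\lambda_z\le0$. We claim that
$$\|\Delta y^+\|^2\le\tfrac12B_t\gamma_t(x),\qquad \|\Delta y^-\|^2\le\tfrac12B_t\rho(x),\qquad \|E\Delta y^+\|^2\le\tfrac12B_t\rho(x).\tag{3.2}$$
All three follow from the Cauchy–Schwarz bound
$$\Big\|\sum_ac_af_a\Big\|^2\le\Big(\sum_a|c_a|^2/\theta_a\Big)\Big(\sum_a\theta_a\|f_a\|^2\Big),\qquad\theta_a>0 .$$

For the first, note that $\|\Delta y^+\|^2=\|\Delta Py^+\|^2+\|\Delta(I-P)y^+\|^2$. Bound the first term using (3.1) with $\lambda=s_{t+1}$, and the second using $\lambda=s_t$. For the second claim, use (3.1) and $|-s_a-\lambda|\ge s_a$. For the third, note that $s_a\le|s_a-\lambda|+|\lambda_z-\lambda|$ whenever $\lambda_z\le0$. Since $\Delta$ is Hermitian,
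$$\sum_as_a\|E\Delta z_a^+\|^2=\sum_a\sum_{\lambda_z\le0}s_a|z^*\Delta z_a^+|^2\le\sum_z|\lambda_z-\lambda|\,\|\Delta z\|^2=B_t .$$
This proves (3.2).

Now decompose
$$\Delta(x,0)=(I-E)\Delta y^++E\Delta y^++\Delta y^- .$$
The first vector is a combination of the $z_a^+$. Its upper and lower parts therefore have equal norms, each at most $\|\Delta y^+\|/\sqrt2$. By (3.2), each of the two parts of $2\Delta(x,0)$ has norm at most
$$\sqrt{B_t}\Big(\sqrt{\gamma_t(x)}+\sqrt{8\rho(x)}\Big)\le\sqrt{\tfrac54B_t\big(\gamma_t(x)+32\rho(x)\big)} .$$
Sum over $t$ and apply the Cauchy–Schwarz inequality once more. □

## 4. Choosing the Frame

In this section $A$ is positive definite and is written as in (2.1). We attach a $d$-by-$k$ matrix $X_i$ to each vertex and stack these matrices into $X$. Let $\psi_i=\Psi(X_i)$, let $\varepsilon=1/(7d^3)$, and define
$$F(X)=\operatorname{tr}(X^*AX)+\varepsilon\,\psi^TL\psi-2\sum_i\psi_i .$$
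The function $F$ is continuous and tends to infinity with $\|X\|_F$, so it has a minimizer. We fix one. The frame will consist of the left singular vectors of its blocks.

We first show that the blocks are regular. Put $\mu_i=1-\varepsilon(L\psi)_i$.

**Lemma 4.1.** *Every $X_i$ is regular. Let $N_i$ be the gradient of $\Psi$ at $X_i$, and for each arc $e=(i,j)$ let*
$$B_e=\psi_j-\langle N_i,R_eX_j\rangle\ge0,\qquad\beta_i=\sum_{e:i\to j}w_eB_e .$$
*Then $\mu_i>\frac78\varepsilon\beta_i$.*

*Proof.* Let $G=(AX)_i$. Moving $X_i$ alone in a direction $Z$ cannot decrease $F$, so
$$\langle G,Z\rangle\ge\mu_i\Psi'(X_i;Z)\qquad\text{for all }Z.\tag{4.1}$$
Every subgradient $N$ at $X_i$ satisfies $\langle N,X_i\rangle=\psi_i$ and $\langle N,R_eX_j\rangle\le\psi_j$. By (2.2),
$$\langle N,G\rangle=(L\psi)_i+\sum_{e:i\to j}w_e\big(\psi_j-\langle N,R_eX_j\rangle\big)\ \ge\ \frac{1-\mu_i}{\varepsilon}.\tag{4.2}$$

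Suppose that $\mu_i\le0$. Then (4.1) shows that $G=\mu_iN$ for some subgradient $N$. This gives $\langle N,G\rangle\le0$, contradicting (4.2). Hence $\mu_i>0$.

Now (4.1) shows that every subgradient satisfies $\langle N,Z\rangle\le\langle G/\mu_i,Z\rangle$ for all $Z$, so it equals $G/\mu_i$. The subgradient is unique, and therefore $X_i$ is regular. The equality in (4.2) becomes $\mu_i\nu=(1-\mu_i)/\varepsilon+\beta_i$. Thus $\mu_i=(1+\varepsilon\beta_i)/(1+\varepsilon\nu)$, and $\varepsilon\nu\le1/7$. □

From now on a subscript on $N$ denotes a vertex. Write $\omega_i$ for $\omega_{X_i}$. For $x\in\mathbb C^{nd}$ and an edge $e=(i,j)$, let
$$\eta_e(x)=B_e\,\omega_i(x_i)+B_{\bar e}\,\omega_j(x_j),\qquad W(x)=\sum_ew_e\eta_e(x)=\sum_i\beta_i\,\omega_i(x_i).$$
Lemma 3.3 will produce the same four factors paired the other way. The smaller of two numbers is at most their geometric mean, so
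$$\min\big\{B_e\,\omega_j(x_j),\ B_{\bar e}\,\omega_i(x_i)\big\}\le\sqrt{B_e\,\omega_i(x_i)\cdot B_{\bar e}\,\omega_j(x_j)}\le\tfrac12\eta_e(x).\tag{4.3}$$

The next theorem says that $A$ supports the block diagonal form $W$. In analysis, bounds of this kind are called Hardy inequalities (compare [13]).

**Theorem 4.2.** *For all $x\in\mathbb C^{nd}$ we have $W(x)\le1952\,d^4\,x^*Ax$.*

*Proof.* By Lemma 4.1, $F$ is smooth near $X$. Its second derivative along any line $X+\tau Z$ is nonnegative at $\tau=0$, which means that
$$\sum_i\mu_i\psi_i''\le\operatorname{tr}(Z^*AZ)+\varepsilon\,(\psi')^TL\psi' .$$
Take $Z=xg^*$, so that $\psi_i'=\operatorname{Re}g^*N_i^*x_i$. Sum over a real orthonormal basis of vectors $g$. Lemmas 3.2 and 4.1 give
$$\tfrac78\varepsilon W(x)\le34d\,x^*Ax+\varepsilon\sum_ew_e\|N_i^*x_i-N_j^*x_j\|^2 .\tag{4.4}$$

It remains to bound the last sum. Consider an edge $e=(i,j)$ and let $\delta_e=\|x_i-R_ex_j\|$. Apply Lemma 3.3 to the matrices $X_j$ and $R_e^*X_i$ and the vector $x_j$. Here $N'=R_e^*N_i$ and $B=B_e$. Since $\|N_i\|=d$, we get
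$$\|N_i^*x_i-N_j^*x_j\|\le d\,\delta_e+\sqrt{\tfrac54B_e\,\omega_j(x_j)} .$$
The arc $\bar e$ gives the same bound with $B_{\bar e}\,\omega_i(x_i)$ under the root. We use the better of the two. By (4.3) and the inequality $(a+b)^2\le6a^2+\frac65b^2$,
$$\|N_i^*x_i-N_j^*x_j\|^2\le\Big(d\,\delta_e+\sqrt{\tfrac58\eta_e(x)}\Big)^2\le6d^2\delta_e^2+\tfrac34\eta_e(x).$$
Substituting in (4.4) and dividing by $\varepsilon$ yields $\frac18W(x)\le(238d^4+6d^2)\,x^*Ax$. □

The margin in this proof depends on the field. Over the reals there are half as many directions $g$, so the terms with denominator $s_a-s_b$ in Lemma 3.2 are halved and the last sum in (4.4) cannot be absorbed. Section 7 shows that the main theorem is in fact false for real frames.

## 5. The Condition Number of the Split Preconditioner

We now replace each $R_e$ by a matrix that is diagonal in the frame, and we use $W$ to pay for the error.

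**Theorem 5.1.** *Let $A$ be a Hermitian block diagonally-dominant matrix with $d$-by-$d$ blocks. There are a complex frame $Q$ and a split matrix $M$ such that*
$$\tfrac12\,Q^*AQ\preceq M\preceq6\cdot10^4\,d^4\,Q^*AQ .$$
*The $d$ components of $M$ are Hermitian and diagonally dominant, and their graphs are subgraphs of $G_A$.*

*Proof.* Assume first that $A$ is positive definite. Let the columns of $Q_i$ be the left singular vectors of $X_i$, in order. Write $x=Qy$, and for each arc $e=(i,j)$ let $O_e=Q_i^*R_eQ_j$. Then
$$x^*Ax=\sum_ew_e\|y_i-O_ey_j\|^2 .$$
Choose diagonal unitary matrices $\Theta_e$ with $(O_e)_{aa}=|(O_e)_{aa}|\,(\Theta_e)_{aa}$ and $\Theta_{\bar e}=\Theta_e^*$. We claim that
$$\|(O_e-\Theta_e)y_j\|^2\le20B_e\,\omega_j(x_j).\tag{5.1}$$

Use the notation of Lemma 3.3 for the matrices $X_j$ and $R_e^*X_i$, so that $(O_e)_{ab}=(u_a')^*u_b$. Let $\widetilde O$ be the offdiagonal part of $O_e$. The $a$th entry of $\widetilde Oy_j$ is
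$$(u_a')^*(I-u_au_a^*)x_j=(u_a')^*\big[(\Pi_a'-\Pi_a)-(\Pi_{a-1}'-\Pi_{a-1})\big]x_j ,$$
where $\Pi_0=\Pi_0'=0$. By Lemma 3.3,
$$\|\widetilde Oy_j\|\le2\sum_t\|(\Pi_t-\Pi_t')x_j\|\le\sqrt{5B_e\,\omega_j(x_j)} .$$
The columns of $O_e$ are unit vectors, so this bound with $u_a$ in place of $x_j$ gives
$$\big(1-|(O_e)_{aa}|\big)^2\le1-|(O_e)_{aa}|^2\le5B_e\,\omega_j(u_a).$$
Since $\omega_j$ is diagonal in the basis $(u_a)$, the diagonal part of $O_e-\Theta_e$ also maps $y_j$ to a vector of norm at most $\sqrt{5B_e\,\omega_j(x_j)}$. This proves (5.1).

Neither $\|y_i-O_ey_j\|$ nor $\|y_i-\Theta_ey_j\|$ changes when the arc is reversed. We may therefore use (5.1) for either arc, and (4.3) gives
$$\Big|\,\|y_i-O_ey_j\|-\|y_i-\Theta_ey_j\|\,\Big|\le\sqrt{10\,\eta_e(x)} .\tag{5.2}$$

Define $M$ by
$$y^*My=\sum_ew_e\|y_i-\Theta_ey_j\|^2+10\,W(Qy).\tag{5.3}$$
The form $W(Qy)$ is diagonal in $y$ and nonnegative. Hence $M$ is split, and its components have the stated properties. By (5.2), $x^*Ax\le2y^*My$. By (5.2) and Theorem 4.2,
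$$y^*My\le2x^*Ax+30W(x)\le6\cdot10^4d^4\,x^*Ax .$$

If $A$ is singular, apply the result to $A+\delta I$ and let $\delta\downarrow0$. The frames and the preconditioners stay bounded, so a subsequence converges. All the stated properties pass to the limit. □

In particular, the $j$th smallest eigenvalue of $A$ is within a factor $O(d^4)$ of the $j$th smallest in the merged spectra of the $d$ components, for every $j$.

Once the frame is known, one can also obtain a preconditioner just by dropping nonzeros, at the cost of another factor of $d$.

**Corollary 5.2.** *Let $Q$ be the frame of Theorem 5.1, and form $M_0$ by dropping the offdiagonal entries of every block of $Q^*AQ$. Then*
$$\tfrac1d\,Q^*AQ\preceq M_0\preceq12\cdot10^4\,d^4\,Q^*AQ .$$

*Proof.* Let $D$ be the diagonal matrix that has the $d$ distinct $d$th roots of unity in each block. Then $M_0$ is the average of the matrices $D^{-r}Q^*AQD^r$ for $0\le r<d$. They are all positive semidefinite and one of them is $Q^*AQ$, which gives the lower bound. Since $D$ commutes with $M$, each of them is at most $2M$, which gives the upper bound. □

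## 6. Removing the Phases

The components of $M$ have complex offdiagonals, whereas the preconditioners of [4] need real ones. This section removes the phases with a second minimization.

**Lemma 6.1.** *Let $A$ be a positive-definite matrix of the form (2.1) with $d=1$. Let $L$ be the Laplacian with the weights $w_e$, and let $T=\max\{3,\ln n\}$. There are a diagonal unitary matrix $Q$ and a nonnegative diagonal matrix $V$ such that*
$$\tfrac12\,Q^*AQ\preceq L+V\preceq8000\,T^2\,Q^*AQ .$$

*Proof.* Let $g_i=(A^{-1})_{ii}$. Then $|x_i|^2\le g_i\,x^*Ax$ for all $x$, with equality when $x$ is the $i$th column of $A^{-1}$. On the compact set of vectors $z\in\mathbb C^n$ with $|z_i|^2\le ng_i$ for all $i$, define
$$\tau_i=T+\ln\frac{\sqrt{ng_i}}{|z_i|},\qquad h_i=2-\frac T{\tau_i},\qquad b_i=1+\sum_{e:i\to j}w_e|z_i-R_ez_j|^2 ,$$
with $h_i=2$ when $z_i=0$. Each $h_i$ is continuous and lies in $[1,2]$. Let $z$ minimize $\Phi=\sum_ih_ib_i$.

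We have $n+2z^*Az\le\Phi(z)\le\Phi(0)=2n$. Hence $|z_i|^2\le ng_i/2$, and $z$ is an interior point. Moreover, no $z_i$ is zero. Otherwise, changing it to a small $r>0$ would lower $h_i$ by an amount of order $1/\ln(1/r)$ and would change each $b_j$ by only $O(r)$.

Fix $x$, and regard $\Phi(z+\zeta x)$ as a function of $\zeta\in\mathbb C=\mathbb R^2$. Its Laplacian $\nabla^2\Phi$ is nonnegative at $\zeta=0$. Near that point $\tau_i$ is harmonic, and $|\nabla\tau_i|=|x_i/z_i|$ at $\zeta=0$. With $\alpha_i=T|x_i/z_i|^2/\tau_i^3$, we get
$$\nabla^2h_i=-2\alpha_i,\qquad|\nabla h_i|\le\sqrt{\alpha_i}.$$
For an arc $e=(i,j)$ let $f=|z_i-R_ez_j|^2$, also regarded as a function of $\zeta$, and let $\delta=|x_i-R_ex_j|$. Then $\nabla^2f=4\delta^2$ and $|\nabla f|=2\delta\sqrt f$, so
$$\nabla^2(h_if)\le8\delta^2+4\delta\sqrt{\alpha_if}-2\alpha_if\le12\delta^2-\alpha_if .$$
Summing over arcs and vertices gives
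$$\sum_i\frac{T\,b_i}{\tau_i^3}\,\frac{|x_i|^2}{|z_i|^2}\le24\,x^*Ax .\tag{6.1}$$

Take $x$ to be the $i$th column of $A^{-1}$ and keep only the $i$th term. This gives
$$Te^{2(\tau_i-T)}/\tau_i^3\le24n\le24e^T .$$
The left side increases with $\tau_i\ge3$. At $\tau_i=3T$ it exceeds $24e^T$, because $e^{3T}>648T^2$ for $T\ge3$. Hence $\tau_i\le3T$ for all $i$.

Let $q_i=z_i/|z_i|$, let $Q=\operatorname{diag}(q_i)$, and let $V_{ii}=\sum_{e:i\to j}w_e|q_i-R_eq_j|^2$. Since $|q_i-R_eq_j|\le2|z_i-R_ez_j|/|z_i|$, we have $V_{ii}\le4b_i/|z_i|^2$. For $x=Qy$, inequality (6.1) now gives
$$y^*Vy\le2592\,T^2\,x^*Ax .$$
Finally, $|x_i-R_ex_j|$ and $|y_i-y_j|$ differ by at most $|q_i-R_eq_j|\,|y_i|$. Therefore $x^*Ax\le2y^*(L+V)y$ and $y^*(L+V)y\le2x^*Ax+3y^*Vy$. □

**Theorem 6.2.** *Let $A$ be a Hermitian block diagonally-dominant matrix with $d$-by-$d$ blocks and $n\ge2$, and let $L$ be the Laplacian of $G_A$. There are a complex frame $Q$ and nonnegative diagonal matrices $V_1,\dots,V_d$ such that the split matrix $M$ with components $L+V_1,\dots,L+V_d$ satisfies*
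$$\tfrac14\,Q^*AQ\preceq M\preceq C\,d^4(\log n)^2\,Q^*AQ ,$$
*where $C$ is an absolute constant.*

*Proof.* As in Theorem 5.1, we may assume that $A$ is positive definite. Each component of (5.3) has the form (2.1) with the original weights $w_e$, once its diagonal terms are written as loops with $R_e=-1$. Loops do not affect $L$. Apply Lemma 6.1 to each component, and multiply the columns of the frame by the resulting phases. □

Any preconditioner for the real matrices $L+V_a$ now yields one for $A$. For example, if $G_A$ has bounded degree and $1\le t\le n$, the augmented bases of [4, Theorem 8.4] have $n+O(t^2)$ edges and condition number $O(n^2/t^2)$. Using one for each component preconditions a positive-definite $A$ with condition number $O(d^4(n/t)^2\log^2n)$.

## 7. An Example on a Periodic Mesh

This section shows that neither the components nor the frame in Theorem 5.1 can be required to be real.

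Take the $m$-by-$m$ mesh with periodic boundary conditions and unit weights, so that $n=m^2$. Choose complex numbers $R_e$ of modulus one whose counterclockwise product around every face is $e^{2\pi\mathrm i/m^2}$. This is possible because the prescribed values multiply to one. Let $A_m$ be the scalar matrix given by (2.1).

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) Fix $d$, let $m$ be sufficiently large in terms of $d$, and let $A=A_m\otimes I_d$. If $Q$ is a complex frame and $M$ is a real symmetric matrix with $Q^*AQ\preceq M\preceq\kappa\,Q^*AQ$, then $\kappa\ge c\,d^{-2}\log^2n$.*

*(b) Let $m$ be sufficiently large, and let $A$ be $A_m$ written as a real matrix with 2-by-2 blocks. If $Q$ is a real frame and $M$ is a split matrix with $Q^TAQ\preceq M\preceq\kappa\,Q^TAQ$, then $\kappa\ge c\log^2n$.*

Both matrices are block diagonally dominant. We prove the theorem after a lemma, which is a discrete version of the familiar logarithmic cost of a vortex [3].

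**Lemma 7.2.** *Fix an integer $\ell\ge1$ and let $m$ be sufficiently large in terms of $\ell$. Let $|q_i|=1$ for all $i$, and let $t_e=|q_i-R_e^\ell q_j|$. If*
$$\sum_{e=(i,j)}t_e^2|x_i|^2\le K\,x^*A_mx\qquad\text{for all }x,$$
*then $K\ge c'\log^2m$, where $c'>0$ is an absolute constant.*

*Proof.* The *square* of radius $r$ about a vertex $p$ consists of the vertices within maximum-norm distance $r$ of $p$. On the square of radius $m/3$, choose numbers $\chi_i$ of modulus one such that $\chi_i=R_e\chi_j$ on the column through $p$ and on all horizontal edges. The face products then show that
$$|\chi_i-R_e\chi_j|\le2\pi r/m^2\quad\text{on all edges of the square of radius } r\le m/3 .\tag{7.1}$$

Let $r_0=\lfloor\sqrt m\rfloor$. Let $f$ be the function of the distance $r$ from $p$ that is $1$ for $r\le r_0$, is $0$ for $r\ge m/4$, and is linear in $\ln r$ in between. There are $O(r)$ vertices at distance $r\geq1$, so
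$$\sum_e(f_i-f_j)^2=O(1/\log m),\qquad\sum_if_i^2=O(m^2/\log^2m).$$
By (7.1), the vector $x_i=f_i\chi_i$ has $x^*A_mx=O(1/\log m)$. Hence the sum of $t_e^2$ over the edges of the square of radius $r_0$ is $O(K/\log m)$.

The boundaries of the squares of radii $r=1,\dots,r_0$ about $p$ are disjoint cycles with $8r$ edges. Suppose that for some $p$ each of these cycles has $\sum t_e\ge1/10$. By the Cauchy–Schwarz inequality, the sum of $t_e^2$ over them is at least $\sum_{r\le r_0}1/(800r)$, and the lemma follows.

Otherwise, every vertex $p$ is the center of a square $S_p$, of radius between $1$ and $r_0$, whose boundary has $\sum t_e<1/10$. We show that this is impossible.

Consider the squares in this family that are maximal under inclusion. For each such square $S$, take the numbers $\chi_i$ that belong to its center. Let $q^S$ be a constant multiple of $\chi^\ell$ that agrees with $q$ at one boundary vertex of $S$. By (7.1),
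$$|q_i^S-R_e^\ell q_j^S|\le\theta:=2\pi\ell r_0/m^2$$
on the edges of $S$. Walking around the boundary shows that $|q_i-q_i^S|\le1/10+8r_0\theta$ at all boundary vertices.

If two distinct maximal squares $S$ and $S'$ meet, then their boundaries share a vertex, because neither square contains the other. Their intersection is a rectangle of graph diameter at most $4r_0$. Hence
$$|q_i^S-q_i^{S'}|\le1/5+24r_0\theta\qquad\text{on }S\cap S' .$$
For each vertex $i$, choose a maximal square $S(i)\supseteq S_i$ and put $\tilde q_i=q_i^{S(i)}$. Every neighbor $j$ of $i$ lies in $S(i)\cap S(j)$. Since $r_0\theta\le2\pi\ell/m$, for large $m$ we get $|\tilde q_i-R_e^\ell\tilde q_j|<1/2$ on every arc.

We can therefore write $R_e^\ell\tilde q_j/\tilde q_i=e^{\mathrm i\phi_e}$ with $|\phi_e|<\pi/4$ and $\phi_{\bar e}=-\phi_e$. The sum of $\phi_e$ around a face is congruent to $2\pi\ell/m^2$ modulo $2\pi$ and has absolute value less than $\pi$, so it equals $2\pi\ell/m^2$. Summing over all faces counts each edge once in each direction. This gives $0=2\pi\ell$, a contradiction. □

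*Proof of Theorem 7.1.* (a) Since $M$ is real, conjugating $y$ does not change $y^*My$. In terms of $x=Qy$, conjugation replaces $x_i$ by $x_i'=J_i\bar x_i$, where $J_i=Q_iQ_i^T$ is unitary. Hence $(x')^*Ax'\le\kappa\,x^*Ax$. The identity
$$(J_i-R_e^2J_j)\bar x_i=(x_i'-R_ex_j')-R_e^2J_j\,\overline{(x_i-R_ex_j)}$$
then gives
$$\sum_e\|(J_i-R_e^2J_j)\bar x_i\|^2\le(2\kappa+2)\,x^*Ax\le4\kappa\,x^*Ax .$$
Given $\xi\in\mathbb C^n$, place it in each of the $d$ components in turn and add the resulting inequalities:
$$\sum_e\|J_i-R_e^2J_j\|_F^2\,|\xi_i|^2\le4\kappa d\,\xi^*A_m\xi .$$
A unitary matrix $U$ with eigenvalues $\lambda_a$ satisfies $|1-\det U|\le\sum_a|1-\lambda_a|\le\sqrt d\,\|I-U\|_F$. The numbers $q_i=\det J_i$ therefore satisfy the hypothesis of Lemma 7.2, with $\ell=2d$ and $K=4\kappa d^2$.

(b) Identify $\mathbb R^2$ with $\mathbb C$, so that the quadratic form of $A$ on real vectors is $x^*A_mx$. Since $M$ is split, negating the second component of $y$ does not change $y^TMy$. In terms of $x=Qy$, this operation reflects the plane at each vertex. It thus has the form $x_i'=J_i\bar x_i$ with $|J_i|=1$. The argument of (a) now applies with $d=1$. □

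## 8. Conclusions

Gremban's doubled matrix splits exactly because its blocks commute. We have shown that noncommuting blocks cost only a factor that depends on their size. In a suitable complex frame, every Hermitian block diagonally-dominant matrix is within a condition number of $O(d^4)$ of $d$ scalar Hermitian diagonally-dominant matrices on the same graph. If the scalar matrices must be real, the optimal worst-case condition number is $\Theta(\log^2n)$ for each fixed $d$.

Two questions remain. We do not know whether the bound in Theorem 5.1 has to grow with $d$ at all. We also do not know how quickly a good frame can be computed. For a positive-definite matrix, the proof of Theorem 5.1 works at every local minimizer of $F$, but we have no bound on the work needed to reach one.
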